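# THE MINIMAX RATE OF PREDICTOR VARIANCE IN GAUSSIAN MULTI-SOURCE DATA COLLECTION IS 1/log log T

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A target site with few labels can combine models learned at $K$ source sites, and can direct data collection by the posterior variance of that combination. In a $d$-dimensional Gaussian linear model with unconstrained least-squares weights, one-step lookahead with vanishing forced exploration is known to reduce this variance at the optimal rate $1/T$ on each regular instance. We determine how much of this guarantee can be made uniform. For $2\le K<d$ and regular source matrices with norm bounded above and away from zero, the minimax expected variance after $T$ labels has order $1/\log\log T$. Neither fixed allocations nor one-step lookahead are uniformly consistent. In the isotropic case we find the exact minimax constant. We also solve the isotropic problem at each nonzero source matrix that has $p\ge1$ linear dependencies and whose span misses the target-only least-squares fit. There, every asymptotically optimal policy converges to the fit within the true source span if $p^2<d-K$. If $p^2>d-K$, every such policy converges to the target-only fit and loses all benefit from the sources.

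## 1 INTRODUCTION

A hospital with a small labeled sample may build its predictor by weighting models trained at partner hospitals. Uncertainty about those models carries over to the predictor, and additional source labels can reduce it. Anonymous (2027) makes the remaining predictor variance the objective of a sequential collection problem. In a Gaussian model with linearly independent, relevant and sufficiently sampled sources, that paper proves that one-step lookahead attains the oracle variance $c^\star/T$.

The guarantee concerns one fixed collection of sources. A planner does not know in advance how close the sources are to being dependent, and related sites can be very close. The same paper reports two census populations whose fitted models have correlation 0.99. We ask what variance *any* policy can guarantee without a known separation between sources.

The answer is governed by the law of the iterated logarithm. When two sources agree, their posterior draws differ in a random direction. The target fit uses that direction however small the difference is, so more data alone do not remove the variance. A policy can reduce it by waiting for a large chance difference and then abandoning one of the two sources. It can even choose the direction of that difference, and with it the deployed predictor. **Our contributions** are as follows:

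1. **The minimax rate.** Over regular instances with norm bounded above and away from zero, the best worst-case variance has order $1/\log\log T$. The constant is exact in the isotropic model (Theorem 1). The label budget is therefore doubly exponential in the inverse tolerance.
2. **The price of each predictor.** At redundant instances (Definition 1), the predictors attainable at this rate form a sphere. In the isotropic model we compute the least variance at each point (Theorem 2). Its minimizer jumps from the source-span fit to the target-only fit at $p^2=d-K$ (Corollary 3).
3. **A separation from lookahead.** At every redundant instance, the expected variance of fixed allocations stays bounded away from zero. So does the time-averaged expected variance of exact one-step lookahead (Theorem 4).

## 2 Related Work

**Sequential design and planning.** Mittal et al. (2025) plan label acquisition to minimize terminal posterior variance. One-step rules include the knowledge gradient (Frazier et al., 2008). Bect et al. (2019) prove consistency of such rules under Gaussian process priors, and Kujala (2016) and Li & Zhao (2024) prove asymptotic optimality of greedy designs in regular models. The closest result is Theorem 3 of Anonymous (2027), whose model and objective we adopt. Harding et al. (2026) study minimax collection from biased and costly sources under different risk criteria. We know of no earlier minimax bound for the variance of the fitted source combination.

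**Optional stopping.** Sampling until a chance fluctuation looks conclusive is a classical idea (Robbins, 1952; Anscombe, 1954), and our policy is built on it. Kirichenko & Grünwald (2020) show that adversarial stopping increases the minimax risk for a Gaussian mean by a $\log\log n$ factor. Shin et al. (2019) study the bias caused by adaptive sampling and stopping. In our problem the total budget is fixed and the iterated logarithm is the entire rate. The constant depends on how the fluctuations of separately stopped sources fit together.

**Weak identification.** Inference is known to lose uniformity near parameters at which a functional is not identified (Dufour, 1997). Baştürk et al. (2017) study posteriors near reduced-rank matrices. We quantify how far sequential allocation can concentrate such a posterior, and where it concentrates.

## 3 Data Collection in a Gaussian Model

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a matrix $M$, $M^+$ is its pseudoinverse, $P_M$ is the orthogonal projection onto its range, and $P_M^\perp=I-P_M$. Throughout,
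$$2\le K<d,\qquad h=d-K,\qquad \ell=\log\log T .$$

**Sources and policies.** Source $k$ supplies an independent iid stream
$$X\sim N(0,\Sigma^k),\qquad Y=X^\top\theta^{k,\star}+\varepsilon,\qquad \varepsilon\sim N(0,(\sigma^k)^2),$$
with independent noise and known $\Sigma^k\succ0$, $\sigma^k>0$. The priors $N(\bar\theta_0^k,V_0^k)$ are independent, with $V_0^k\succ0$. After $r^k$ observations, source $k$ has posterior $N(\widehat\theta^k,\widehat V^k)$. Its *standardized estimate* is
$$Z_k=a_k\widehat\theta^k,\qquad a_k=\|\widehat V^k\|^{-1/2}.$$
The initial counts are fixed and sum to $n_0$. In each of $T$ rounds, a policy selects a source and receives its next observation. Policies are non-anticipating, may randomize, and may depend on $T$ and the target data. The joint posterior after round $t$ is $\mu_t$.

**Predictor and objective.** The target sample $(\mathbf X,\mathbf y)$ is fixed, has size $m$, and has a design of rank $d$. Choose coordinates in which $\mathbf X^\top\mathbf X=mI$. Let $\beta=\mathbf X^\top\mathbf y/m$ be the target-only least-squares fit, and assume $\beta\ne0$. Fitting unconstrained weights to the columns of $\theta=[\theta^1\cdots\theta^K]$ gives the coefficient $\psi_\theta=P_\theta\beta$. For a target covariance $\Sigma^{\rm tgt}\succ0$, the deployed predictor and the objective are
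$$\bar\psi_t=\mathbb E_{\mu_t}\psi_\theta,\qquad C(\mu_t)=\operatorname{tr}\big(\Sigma^{\rm tgt}\operatorname{Cov}_{\mu_t}[\psi_\theta]\big).$$
As in Theorem 3 of Anonymous (2027), we evaluate policies at fixed true parameters $\theta^\star$, with expectation $\mathbb E_{\theta^\star}$.

**Conditioning.** In these coordinates, set
$$\lambda=\min_k\frac{\lambda_{\min}(\Sigma^k)}{\lambda_{\max}(\Sigma^k)},\qquad c_-=\lambda\,\lambda_{\min}(\Sigma^{\rm tgt}),\qquad c_+=\frac{\lambda_{\max}(\Sigma^{\rm tgt})}{\lambda}.$$
The model is *isotropic* if $\Sigma^{\rm tgt}=I$ and each $\Sigma^k$ is a multiple of $I$. Then $c_-=c_+=1$. Priors and noise levels may still differ across sources.

Fix $L>1$ and let $\Theta=\{\theta:1/L\le\|\theta\|\le L\}$.

**Definition 1 (Regular and redundant instances).** Let $\theta^\star\in\Theta$ have rank $K-p$, with $\beta$ outside its range. It is *regular* if $p=0$ and *redundant* if $p\ge1$.

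The set $\Theta_{\rm reg}$ of regular instances is dense in $\Theta$. Its members satisfy Assumption 1 of Anonymous (2027), since the source Jacobians in (9) below are nonzero. On each of them, lookahead with vanishing forced exploration therefore has $TC(\mu_T)\to c^\star$ almost surely.

## 4 Understanding the Limits of Variance Reduction

Define the minimax value
$$R_T=\inf_\pi\ \sup_{\theta^\star\in\Theta_{\rm reg}}\mathbb E^\pi_{\theta^\star}C(\mu_T).$$

**Theorem 1 (Minimax predictor variance).** *Let*
$$\kappa^\star=\frac{|\beta|^2}{2}\max_{p\in\{1,\dots,K-1\}}\min\Big\{p,\frac{d-K}{p}\Big\}.$$
*Then*
$$\frac{c_-\kappa^\star-o(1)}{\log\log T}\le R_T\le\frac{c_+\kappa^\star+o(1)}{\log\log T}.$$
*In the isotropic model, the smallest $T$ with $R_T\le\eta$ is $\exp\exp\{(\kappa^\star+o(1))/\eta\}$ as $\eta\to0$.*

The lower bound comes from regular instances close to redundant ones. At a redundant instance, write
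$$\psi^\star=P_{\theta^\star}\beta,\qquad \Pi=P_{\theta^\star}^\perp,\qquad e=\Pi\beta\neq0 .$$
Thus $\psi^\star$ is the fit that we would use if the sources were known. Consider the sphere with diameter $[0,e]$,
$$\mathbb S=\{v\in\operatorname{range}\Pi:\langle v,e-v\rangle=0\}.$$
For $v\in\mathbb S$, define
$$q_1=\sqrt{h|v|^2+|e-v|^2},\qquad q_2=\dots=q_p=|e-v|,\qquad \kappa(v)=\frac{(q_1+\dots+q_p)^2}{2p}.\tag{1}$$

**Theorem 2 (The price of each predictor).** *Fix a redundant instance.*

*(i) For almost every realization of the source streams, the following holds for every choice of counts $r_T^k\le T+n_0$. If $\ell C(\mu_T)\to\xi<\infty$ and $\bar\psi_T\to\psi^\star+v$ along a subsequence, then $v\in\mathbb S$ and $\xi\ge c_-\kappa(v)$.*

*(ii) For each $v\in\mathbb S$, some sequence of policies has $\bar\psi_T\to\psi^\star+v$ in probability and $\limsup_T\ell\,\mathbb E_{\theta^\star}C(\mu_T)\le c_+\kappa(v)$.*

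Part (i) covers batches and early stopping. It also covers a planner that knows $\theta^\star$ and sees all future observations.

Since $q_1\ge|e-v|$,
$$\kappa(v)\ge\frac{h|v|^2+p^2|e-v|^2}{2p},\qquad |v|^2+|e-v|^2=|e|^2,\tag{2}$$
and the inequality is tight at $v=0$ and $v=e$. The lowest price is therefore
$$\kappa_{\min}=\frac{|e|^2}{2}\min\Big\{p,\frac{d-K}p\Big\}.$$

**Corollary 3 (What optimal policies deploy).** *In the isotropic model, at each redundant instance, every sequence of policies has $\liminf_T\ell\,\mathbb E_{\theta^\star}C(\mu_T)\ge\kappa_{\min}$. One sequence has $\ell\,\mathbb E_{\theta^\star}C(\mu_T)\to\kappa_{\min}$ at all redundant instances simultaneously. Any sequence that attains this limit at $\theta^\star$ satisfies, in probability,*
$$\bar\psi_T\longrightarrow\begin{cases}\psi^\star&\text{if }p^2<d-K,\\ \beta&\text{if }p^2>d-K.\end{cases}$$

The two cases use the same resource differently. Each dependency permits a standardized fluctuation of squared length $2\ell$. A policy can place the $p$ fluctuations orthogonally to one another and to $e$, so that the fit ignores them. Each then contributes variance $|e|^2/(2\ell)$. Alternatively, it can align all of them with $e$. They then form one direction of squared length $2p\ell$, which brings $\beta$ into the estimated span and leaves variance $h|e|^2/(2p\ell)$.

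**Theorem 4 (Fixed allocations and one-step lookahead).** *Fix a redundant instance.*

*(i) If the counts are independent of the source streams, then $\liminf_T\mathbb E_{\theta^\star}C(\mu_T)>0$.*

*(ii) Suppose that, outside a deterministic set of $o(T)$ rounds, the policy selects a source minimizing the posterior predictive expectation of $C(\mu_{t+1})$. Then*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E_{\theta^\star}C(\mu_t)>0.$$

*Both conclusions also hold with the expectation replaced by its supremum over $\Theta_{\rm reg}$.*

## 5 Attaining the Lower Bound

The policy must decide which sources are nearly dependent and which fluctuations to wait for.

**Stopping pattern.** Fix $\epsilon\in(0,1)$. Given $\Pi,e,p$ and $v\in\mathbb S$, choose orthonormal vectors $y_1,\dots,y_p$ in $\operatorname{range}\Pi$, orthogonal to $e-v$, with $v=|v|y_1$. This is possible because $\Pi$ has rank $h+p\ge p+1$. Put $\alpha_i=(1-\epsilon)q_i/\sum_jq_j+\epsilon/p$, or $\alpha_i=1/p$ if $e=0$.

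Every symmetric matrix is orthogonally similar to one with constant diagonal (Horn, 1954). Choose an orthogonal $O$ for which $O^\top\operatorname{diag}(\alpha)O$ has diagonal entries $1/p$, and set
$$W=\sqrt{2p\lambda(1-\epsilon)}\;[y_1\cdots y_p]\operatorname{diag}(\sqrt{\alpha_i})\,O .$$
Then
$$|W_j|^2=2\lambda(1-\epsilon),\qquad \|W^+\|^2\le\frac1{2\lambda\epsilon(1-\epsilon)},\qquad P_We=v,\tag{3}$$
and
$$h|W^+e|^2+|e-v|^2\|W^+\|_F^2=\sum_i\frac{q_i^2}{2p\lambda(1-\epsilon)\alpha_i}\le\frac{\kappa(v)}{\lambda(1-\epsilon)^2}.\tag{4}$$

**Choosing a scale.** A fixed threshold cannot separate large and small singular values uniformly over $\Theta$. We choose it at random among $J$ widely separated scales, at most $K$ of which can be near a singular value. Let
$$J=\lceil\ell^2\rceil,\qquad \tau=\lfloor T^{1/(8J+8)}\rfloor,\qquad \nu=\lceil\log^4T\rceil .$$
Since $\log\log\tau\sim\ell$, working within one scale preserves the leading constant.

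**Algorithm 1** Directed stopping

1. Draw $i$ uniformly from $\{1,\dots,J\}$, set $n=\tau^{8i}$, and bring every count to $n$. Obtain $\widetilde\theta$ from $\widehat\theta$ by deleting singular values below $\tau/\sqrt n$. Let its rank be $K-\widehat p$. If the rank is zero, finish arbitrarily.
2. Let $B$ index $K-\widehat p$ columns of $\widetilde\theta$ that span the largest volume. Bring their counts to $\lceil T/(2K)\rceil$. Set $\widehat\Pi=P^\perp_{\widehat\theta_B}$ and $\widehat e=\widehat\Pi\beta$.
3. Form $\widehat{\mathbb S}$ and $\widehat\kappa$ from $\widehat\Pi,\widehat e,\widehat p$. Choose $\widehat v\in\widehat{\mathbb S}$ and build its pattern $W$, with columns indexed by $j\notin B$. If $\widehat p=0$, set $\widehat v=0$ and $\widehat\kappa=0$.
4. For each $j\notin B$, sample source $j$ and inspect it at the counts $n\nu,n\nu^2,\dots$ not exceeding $n\tau$. Abandon it at the first inspection with $|\widehat\Pi Z_j-\sqrt\ell\,W_j|\le2$, or at the last inspection.
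5. Spend the remaining budget on one source in $B$.

The algorithm is feasible for large $T$ because $n\tau^8\le T$. Step 2 uses the maximal-volume idea of Goreinov & Tyrtyshnikov (2001).

**Proposition 5 (Uniform guarantee).** *Fix $\epsilon$. For large $T$, with probability at least $1-(K+1)/\ell^2$, Algorithm 1 has $\widehat p\le K-1$ and*
$$\bar\psi_T=\beta-\widehat e+\widehat v+o(1),\qquad \ell C(\mu_T)\le\frac{c_+\widehat\kappa(\widehat v)}{(1-\epsilon)^2}+o(1).$$
*The threshold on $T$ and the errors are uniform over $\theta^\star\in\Theta$ and the choice of $\widehat v$. At a fixed redundant instance, the same event eventually gives $\widehat p=p$ and $\widehat\Pi=\Pi+o(1)$.*

## 6 Examples

**Five sources in ten dimensions.** These are the dimensions of the linear experiments of Anonymous (2027). In the isotropic model, $\kappa^\star=|\beta|^2$, and both cases of Corollary 3 occur.

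| Dependencies $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\kappa_{\min}/\lvert e\rvert^2$ | $1/2$ | $1$ | $5/6$ | $5/8$ |
| Limit of the optimal policy's predictor | $\psi^\star$ | $\psi^\star$ | $\beta$ | $\beta$ |

**No outcome shift.** In the isotropic model, let all sources and the target share one nonzero coefficient $\theta_0$, with $\theta^\star\in\Theta$. Let the target noise be $N(0,\sigma^2)$ with $\sigma>0$. Then $p=K-1$, $\beta\sim N(\theta_0,\sigma^2I/m)$, and the instance is almost surely redundant. Suppose $(K-1)^2>d-K$. We compare the excess target error $\mathbb E|\bar\psi_T-\theta_0|^2$ as $T\to\infty$, now averaging over the target noise as well.

- With known sources, the error is $\sigma^2/m$.
- Under equal allocation, its limit superior is at most $K\sigma^2/m$. Indeed, $\bar\psi_T=\bar P\beta$, where $\bar P=\mathbb E_{\mu_T}P_\theta$ is independent of $\beta$ and $\operatorname{tr}\bar P^2\le K$. The bias vanishes because $|P_\theta^\perp\theta_0|\le|\theta^1-\theta_0|$.
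- Under any policies attaining $\kappa_{\min}$ for almost every $\beta$, it tends to $d\sigma^2/m$. This follows from Corollary 3 and dominated convergence, since $|\bar\psi_T|\le|\beta|$.

For $K\ge3$ and $d=K(K-1)$, minimizing predictor variance thus gives at least $K-1$ times the excess error of equal allocation.

## 7 Conclusion

The pointwise rate $1/T$ becomes $1/\log\log T$ when it must hold uniformly over regular instances, and no policy improves on this. With enough redundancy, optimal variance reduction in the isotropic model removes the benefit of transfer.

These results concern unconstrained weights and fixed true parameters. They do not address the prior-averaged objective, under which redundant instances have probability zero, or the simplex weights used in the experiments of Anonymous (2027). Algorithm 1 shows that the lower bound is sharp and is not intended for realistic budgets. A faster uniform guarantee requires separated sources, a different fitting rule, or a different objective.

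## A The standardized posterior and notation

We realize all policies on the same infinite source streams. The posterior is then a function of the streams and the counts. Define matrices $A,U$ by their columns, and covariances $\Omega_k$, as follows:
$$A_k=a_k\theta^{k,\star},\qquad U_k=a_k(\widehat\theta^k-\theta^{k,\star}),\qquad\Omega_k=a_k^2\widehat V^k\preceq I .$$
Then $Z=A+U$ and $\Pi Z=\Pi U$. Rescaling columns preserves their span. A posterior predictor draw can therefore be written as
$$\psi=P_M\beta,\qquad M=Z+G,\qquad G_k\sim N(0,\Omega_k)\text{ independently}.$$
Set $\phi=M^+\beta$ and $w=\beta-\psi$. Bars denote expectations over $G$. With $\delta^2=\mathbb E|\psi-\bar\psi|^2$,
$$\lambda_{\min}(\Sigma^{\rm tgt})\,\delta^2\le C\le\lambda_{\max}(\Sigma^{\rm tgt})\,\delta^2,\qquad\delta\le|\beta|.\tag{5}$$

Let $\Gamma^k=(\sigma^k)^2(\Sigma^k)^{-1}$ and
$$S^k(r)=\|\Gamma^k\|^{-1/2}(\Sigma^k)^{-1}\sum_{i\le r}X_i^k\varepsilon_i^k .$$
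These are independent centered random walks. Their increments are subexponential, with covariance $\Gamma^k/\|\Gamma^k\|$ between $\lambda I$ and $I$. Gaussian updating gives $(\widehat V^k)^{-1}=(V_0^k)^{-1}+(\sigma^k)^{-2}\sum_{i\le r}X_i^k(X_i^k)^\top$ and
$$a_kU_k=\Omega_k\big\{(V_0^k)^{-1}(\bar\theta_0^k-\theta^{k,\star})+\|\Gamma^k\|^{1/2}(\Gamma^k)^{-1}S^k(r)\big\}.\tag{6}$$
By the strong law, almost surely as $r\to\infty$, we have $\widehat\theta^k\to\theta^{k,\star}$ and
$$\frac{a_k^2}r\to\frac1{\|\Gamma^k\|},\qquad\Omega_k\to\frac{\Gamma^k}{\|\Gamma^k\|},\qquad U_k=(I+o(1))\frac{S^k(r)}{\sqrt r}+o(1).\tag{7}$$
In particular, almost every realization has an $\omega>0$ such that $\Omega_k\succeq\omega I$ and $\omega\le a_k^2/(r+1)\le1/\omega$ for all $k$ and $r\ge0$. The letters $c,c'$ denote positive constants that may change between lines.

## B Proofs of the main results

### B.1 Proof of Theorem 2(i): the lower bound

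We first bound the fluctuation available along the dependencies. We then show how much fluctuation a small posterior variance requires.

#### B.1.1 The available fluctuation

**Lemma 6 (One iterated logarithm per dependency).** *At a redundant instance, let $Q\in\mathbb R^{K\times p}$ have orthonormal columns spanning $\ker A$. Almost surely, uniformly over counts at most $T+n_0$,*
$$\|U\|=O(\sqrt\ell),\qquad\|UQ\|_F^2\le(2p+o(1))\,\ell .$$

*Proof.* We use the functional law of Strassen (1964), transferred to vector-valued walks by the approximation of Einmahl (1989). For a centered iid walk $S$ with an exponential moment and covariance at most $I$, it states that the paths $s\mapsto S(\lfloor ns\rfloor)/\sqrt{2n\log\log n}$ almost surely approach, in the uniform norm on $[0,1]$, the set
$$\Big\{f\text{ absolutely continuous}:f(0)=0,\ \int_0^1|f'|^2\le1\Big\}.$$
Apply this to $S=(S^1,\dots,S^K)$. By Cauchy–Schwarz, every such $f$ has $\sum_k|f^k(s_k)|^2/s_k\le1$ for all $s_k\in(0,1]$. With (7), for each fixed integer $\gamma\ge1$ this yields
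$$\max_{0\le n\le T+n_0}\ \sum_k\ \max_{n\le r\le\gamma(n+1)}|U_k(r)|^2\le(2+o(1))\,\ell.\tag{8}$$
The first claim follows.

Order the sources by decreasing count, and greedily choose a basis $B$ among the columns of $\theta^\star$. Each of the $p$ remaining columns has an expansion $\theta^{j,\star}=\sum_{i\in B}\Lambda_{ij}\theta^{i,\star}$, with $\Lambda_{ij}=0$ unless $r^i\ge r^j$. Only finitely many arrays $\Lambda$ can occur. Let
$$\mathcal N=\{k:r^j\le r^k\le\gamma(r^j+1)\text{ for some }j\notin B\}.$$
This set contains every $j\notin B$, and (8) gives $\|U_{\mathcal N}\|_F^2\le(2p+o(1))\ell$.

For $x\in\ker A$ and $i\in B$, we have $x_i=-\sum_{j\notin B}\Lambda_{ij}(a_j/a_i)x_j$. If $i\notin\mathcal N$, each nonzero term has $r^i>\gamma(r^j+1)$. Hence $|x_i|\le c\gamma^{-1/2}|x|$, with $c$ independent of $\gamma$. It follows that
$$\|UQ\|_F\le\|U_{\mathcal N}\|_F+c\gamma^{-1/2}\|U\|.$$
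Let $T\to\infty$ and then $\gamma\to\infty$. □

#### B.1.2 The posterior of the fitted coefficient

The next two lemmas hold for any deterministic $Z$ and any covariances $\omega I\preceq\Omega_k\preceq I$. Their constants depend only on $d$, $\omega$ and $|\beta|$. We use the derivative of a projection at a matrix of full column rank (Golub & Pereyra, 1973):
$$\mathrm dP_M=P_M^\perp(\mathrm dM)M^++\big(P_M^\perp(\mathrm dM)M^+\big)^\top .$$

**Lemma 7 (Linearization).** *For $Z$ of rank $K$, let $\mathcal L(Z)=h|Z^+\beta|^2+|P_Z^\perp\beta|^2\|Z^+\|_F^2$. Then $|\bar\psi-P_Z\beta|\le c\|Z^+\|$ and*
$$\sqrt{\omega\mathcal L(Z)}-c\|Z^+\|^2\le\delta\le\sqrt{\mathcal L(Z)}+c\|Z^+\|^2 ,$$
*where $c$ does not depend on $\omega$.*

*Proof.* Write $M=(I+E)Z$ with $E=GZ^+$. For $\|E\|\le1/2$, $P_M$ is a smooth function of $(P_Z,E)$ on a compact set. Thus $|\psi-P_Z\beta|\le c\|E\|$ and
$$\big|\psi-P_Z\beta-P_Z^\perp GZ^+\beta-(Z^+)^\top G^\top P_Z^\perp\beta\big|\le c\|E\|^2 .$$
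Both bounds extend to $\|E\|>1/2$ because projections are bounded. The two linear terms are centered and lie in orthogonal subspaces. For standard Gaussian $G$, their sum has second moment $\mathcal L(Z)$. In general its second moment lies between $\omega\mathcal L(Z)$ and $\mathcal L(Z)$. The triangle inequality in $L^2$ completes the proof. □

A small variance need not make $\|Z^+\|$ small, so linearization alone is insufficient. We supplement it with Gaussian integration by parts, in the manner of Stein (1981). Let $\mathbf m_k$ and $\mathbf z_k$ be the $k$th rows of $M^+$ and $Z^+$, written as column vectors. The Jacobian of $\psi$ in column $k$ is
$$\partial_k\psi=\phi_kP_M^\perp+\mathbf m_kw^\top.\tag{9}$$
Write $H_k=\mathbb E\,\partial_k\psi$.

**Lemma 8 (Consequences of small variance).**

*(a) We have $\mathbb E\|M^+\|^{3/2}\le c$, $\ |\bar\phi_k|\le d\|H_k\|\le c\delta$, and $|\bar\psi-Z\bar\phi|\le c\delta$.*

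*(b) If $\bar w\ne0$ and $\delta\le c'|\bar w|^2$, then $Z$ has rank $K$, $\|Z^+\|\le c\delta/|\bar w|$, and $|\bar w||\mathbf z_k|\le2\|H_k\|$ for every $k$.*

*Proof.* (a) The number $1/|\mathbf m_k|$ is the distance from $M_k$ to the span of the other columns. Given those columns, it is the norm of an $(h+1)$-dimensional Gaussian vector with bounded density. So $\mathbb P(|\mathbf m_k|>x)\le cx^{-(h+1)}$, and $h\ge1$ gives the moment bound.

The map $\psi$ is bounded and is smooth along almost every coordinate line. Also $\|\partial_k\psi\|\le2|\beta||\mathbf m_k|$. Integration by parts is therefore valid. For a scalar polynomial $f$ and a vector $y$, it gives
$$\mathbb E[f(G)(\partial_k\psi)y]=\mathbb E\big[(\psi-\bar\psi)\{f(G)\,y^\top\Omega_k^{-1}G_k-y^\top\nabla_kf(G)\}\big].$$
By Cauchy–Schwarz,
$$\|\mathbb E[f(G)\partial_k\psi]\|\le c\delta\qquad\text{when }f=1\text{ or }f\text{ is an entry of }G.\tag{10}$$
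Since $\mathbf m_k\perp w$, (9) gives $\operatorname{tr}\partial_k\psi=h\phi_k$. Hence $h\bar\phi_k=\operatorname{tr}H_k$. Since $\psi=M\phi$, it also gives
$$\bar\psi-Z\bar\phi=\sum_k\mathbb E[G_k\phi_k]=\frac1h\sum_k\mathbb E[G_k\operatorname{tr}\partial_k\psi].$$
The remaining bounds follow from (10).

(b) Let $y=\bar w/|\bar w|$. By (9), $\langle M_j,(\partial_k\psi)y\rangle=1_{\{j=k\}}\langle w,y\rangle$. Taking expectations gives
$$DZ=|\bar w|I-F,\tag{11}$$
where $D$ has rows $(H_ky)^\top$ and $F_{kj}=\mathbb E\langle G_j,(\partial_k\psi)y\rangle$. By (10), $\|D\|,\|F\|\le c\delta$. For small $c'$ we have $\|F\|\le|\bar w|/2$, because $|\bar w|\le|\beta|$. Then (11) shows that $Z$ has rank $K$ and $\|Z^+\|\le c\delta/|\bar w|$.

Multiplying $Z^+M=I+Z^+G$ on the right by $M^+$ gives $M^+=Z^+(P_M-GM^+)$. Thus $|\mathbf m_k|\le|\mathbf z_k|(1+\|G\|\|M^+\|)$. Hölder's inequality and (a) now give the second bound $|F_{kj}|\le c|\mathbf z_k|$. Multiply row $k$ of (11) on the right by $Z^+$ to obtain
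$$|\bar w||\mathbf z_k|\le\|H_k\|+c|\mathbf z_k|\,\delta/|\bar w| .$$
For small $c'$, the last term is at most half the left side. □

#### B.1.3 From fluctuations to the price

*Proof of Theorem 2(i).* Fix streams satisfying (7), (8) and Lemma 6, and a subsequence as in the statement. Then $\delta=O(\ell^{-1/2})$ and $\bar w\to e-v$. Let $s_1\ge\dots\ge s_p$ be the singular values of $UQ=ZQ$. Lemma 6 gives $\sum_is_i^2\le(2p+o(1))\ell$.

**Removing lightly sampled sources.** Pass to a subsequence on which each $a_k^2/\ell$ is either bounded or divergent. Call the source *light* or *heavy* accordingly. A light source has $r^k=O(\ell)$, so $|U_k|=o(\sqrt\ell)$ by (8). Let $N$ project onto the vectors in $\ker A$ that are supported on heavy sources. Then $\|UN\|\le s_1$. We claim that, uniformly in $x\in\mathbb R^K$,
$$|Ux-UNx|\le o(1)\big(\sqrt\ell\,|x|+|Zx|\big).\tag{12}$$

Write $x=x_{\rm light}+Nx+x'$. The first part has $|Ux_{\rm light}|=o(\sqrt\ell)|x|$. The vector $x'$ is supported on heavy sources and is orthogonal to the kernel of the heavy submatrix of $A$. The nonzero singular values of that submatrix are at least $c\min_{k\text{ heavy}}a_k$. Hence $|x'|\le o(\ell^{-1/2})|Ax'|$. Moreover,
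$$|Ax'|=|Zx-Ux-Ax_{\rm light}|\le|Zx|+O(\sqrt\ell)|x|.$$
Together with $\|U\|=O(\sqrt\ell)$, this proves (12).

**The case $v\ne e$.** Lemma 8(b) gives $\|Z^+\|=O(\ell^{-1/2})$. Thus every $|Z_k|$ diverges, and so does every count. It follows that $\widehat\theta\to\theta^\star$ and $\Omega_k\succeq(\lambda-o(1))I$. Along a further subsequence, $P_Z$ converges to a projection $P$ with $P\theta^\star=\theta^\star$. Lemma 7 gives $P\beta=\psi^\star+v$, so $v=Pe\in\mathbb S$.

Put $x=Z^+\beta$. By (12),
$$v=\Pi Zx+o(1)=\Pi UNx+o(1),$$
so $|v|\le s_1|x|+o(1)$. Interlacing gives $\|Z^+\|_F^2\ge\sum_is_i^{-2}$, and each $s_i$ has order $\sqrt\ell$. Therefore
$$\ell\mathcal L(Z)\ge\ell\sum_i\frac{q_i^2}{s_i^2}-o(1)\ge\frac{\ell(\sum_iq_i)^2}{\sum_is_i^2}-o(1)\ge\kappa(v)-o(1).$$
Lemma 7 and (5) give $\xi\ge c_-\kappa(v)$.

**The case $v=e$.** Here $v\in\mathbb S$ automatically. The symbols $O_P,o_P$ refer to the draw $G$. By Lemma 8(a),
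$$\phi=\bar\phi+M^+(\psi-Z\bar\phi-G\bar\phi)=O_P(\ell^{-1/2}),\qquad Z\phi=\psi-G\phi=O_P(1).$$
Since $\psi\to\beta$ in probability and $e^\top A=0$, (12) gives
$$|e|^2+o_P(1)=\langle e,\psi\rangle=\langle e,U\phi\rangle+o_P(1)=\langle NU^\top e,\phi\rangle+o_P(1).$$
Thus $NU^\top e\ne0$ eventually. Write it as $bu$, with $|u|=1$ and $0<b\le s_1|e|$. Then $b\langle u,\phi\rangle\to|e|^2$ in probability.

Fix $0<\lambda'<\lambda$. The vector $u$ is supported on heavy sources, for which eventually $\Omega_k\succ\lambda'I$. We may therefore write $G=G'+\sqrt{\lambda'}\,gu^\top$, where $g\sim N(0,I_d)$ and $G'$ is an independent nondegenerate Gaussian matrix. The projection $P'=P^\perp_{Z+G'}$ has rank $h$, is independent of $g$, and satisfies
$$P'\psi=P'M\phi=\sqrt{\lambda'}\,\langle u,\phi\rangle P'g .$$
Consequently,
$$b|\psi-\bar\psi|\ge\big|\sqrt{\lambda'}\,|e|^2P'g-bP'\bar\psi\big|-o_P(1).$$
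By Anderson's inequality (1955), a fixed shift stochastically increases the norm of a centered Gaussian vector. Conditional on $G'$, the first term on the right thus dominates $\sqrt{\lambda'}|e|^2\chi_h$. Fatou's lemma, applied to tail probabilities, gives $\liminf b^2\delta^2\ge\lambda'h|e|^4$.

Since $b^2\le(2p+o(1))\ell|e|^2$, we obtain $\liminf\ell\delta^2\ge\lambda'h|e|^2/(2p)=\lambda'\kappa(e)$. Let $\lambda'\uparrow\lambda$ and use (5). □

### B.2 Proof of Proposition 5: directed stopping

All estimates below are uniform over $\Theta$. Note that $\tau$ exceeds every fixed power of $\log T$ for large $T$.

**A good event.** Let $\mathcal E$ be the event that both of the following hold:

- No singular value of $\theta^\star$ lies in $(\tau^{-2}/\sqrt n,\ \tau^2/\sqrt n)$.
- For all $k$ and $\tau\le r\le T+n_0$, both $|S^k(r)|$ and $\|\sum_{i\le r}X_i^k(X_i^k)^\top-r\Sigma^k\|$ are at most $\sqrt r\log T$.

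The $J$ possible intervals are disjoint, so the first condition fails with probability at most $K/J$. By Bernstein's inequality and a union bound, the second fails with probability $O(Te^{-c\log^2T})$. On $\mathcal E$, for these counts, (6) gives
$$a_k\asymp\sqrt r,\qquad U_k=S^k(r)/\sqrt r+o(1),\qquad|\widehat\theta^k-\theta^{k,\star}|=O(\log T/\sqrt r).\tag{13}$$

**The selected basis.** Work on $\mathcal E$. Obtain $\theta^\circ$ from $\theta^\star$ by deleting the singular values below the interval. Then $\|\theta^\star-\theta^\circ\|\le\tau^{-2}/\sqrt n$, and $\theta^\circ\ne0$ because $\|\theta^\star\|\ge1/L$. Its smallest nonzero singular value $s$ is at least $\tau^2/\sqrt n$. By Weyl's inequality and (13), $\widetilde\theta$ has the same rank as $\theta^\circ$, and
$$\|\widetilde\theta-\theta^\circ\|=O(\log T/\sqrt n)=o(s).$$

Maximality of the volume and Cramer's rule give $\widetilde\theta=\widetilde\theta_B\widetilde\Lambda$, with all entries of $\widetilde\Lambda$ in $[-1,1]$. So $s_{\min}(\widetilde\theta_B)\ge(s-o(s))/K$ and $s_{\min}(\theta_B^\circ)\ge s/(2K)$. Hence $\theta^\circ=\theta_B^\circ\Lambda$, where
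$$\Lambda=\widetilde\Lambda+(\theta_B^\circ)^+(\theta^\circ-\theta_B^\circ\widetilde\Lambda)=O(1).$$

From the end of Step 2 onward, $T\ge n\tau^8$ gives $\|\widehat\theta_B-\theta_B^\circ\|=O(\tau^{-2}/\sqrt n)$. Let $\Pi_f$ be the final value of $P^\perp_{\widehat\theta_B}$. Both $\widehat\Pi$ and $\Pi_f$ are within $O(\tau^{-4})$ of $P^\perp_{\theta^\circ}$. Since $\theta^{j,\star}=\widehat\theta_B\Lambda_j+O(\tau^{-2}/\sqrt n)$, both map $\theta^{j,\star}$ to a vector of norm $O(\tau^{-2}/\sqrt n)$. For $j\notin B$ and $n\le r^j\le n\tau$, (13) therefore gives
$$\widehat\Pi Z_j=\widehat\Pi U_j+o(1),\qquad\Pi_fZ_j=\widehat\Pi Z_j+o(1).\tag{14}$$
At a fixed redundant instance, $\theta^\circ=\theta^\star$ for large $T$. This proves the last assertion of the proposition.

**Finding the fluctuations.** Fix $j\notin B$, and set
$$r_l=n\nu^l,\qquad\zeta_l=\frac{S^j(r_l)-S^j(r_{l-1})}{\sqrt{r_l}} .$$
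On $\mathcal E$, $U_j(r_l)=\zeta_l+o(1)$ because $\log T/\sqrt\nu\to0$. By (14), the inspection at $r_l$ then succeeds whenever $|\zeta_l-\sqrt\ell W_j|\le1$.

To bound the probability of this last event, condition on the history through Step 3, without conditioning on $\mathcal E$. The $\zeta_l$ use disjoint blocks of unseen observations, so they are independent. Given its block's covariates, $\zeta_l$ is centered Gaussian. By the law of large numbers, its covariance lies between $(1-\epsilon/2)\lambda I$ and $2I$ with probability at least $1/2$. Bounding its density and using (3),
$$\mathbb P\big(|\zeta_l-\sqrt\ell W_j|\le1\big)\ge c\exp\Big\{-\frac{(\sqrt{2\lambda(1-\epsilon)\ell}+1)^2}{2\lambda(1-\epsilon/2)}\Big\}\ge(\log T)^{-1+\epsilon/3}$$
for large $T$. There are $\lfloor\log\tau/\log\nu\rfloor\asymp\log T/\ell^3$ inspections. All of these events fail with probability at most $\exp\{-(\log T)^{\epsilon/4}\}$.

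Thus, with probability at least $1-(K+1)/\ell^2$, the event $\mathcal E$ holds and every $j\notin B$ stops successfully. By (14), the final state then satisfies
$$\Pi_fZ_{B^c}=\sqrt\ell\,W+O(1).$$

**The final posterior.** List the columns in $B$ first and factor
$$Z=\begin{bmatrix}Z_B&\Pi_fZ_{B^c}\end{bmatrix}\begin{bmatrix}I&(Z_B)^+Z_{B^c}\\0&I\end{bmatrix}.$$
For $j\notin B$,
$$(\widehat\theta_B)^+\widehat\theta^j=\Lambda_j+(\widehat\theta_B)^+(\widehat\theta^j-\widehat\theta_B\Lambda_j)=O(1).$$
Hence $(Z_B)^+Z_{B^c}=O(\sqrt{n\tau/T})=o(1)$. Also $\|(Z_B)^+\|=O(1/(s\sqrt T))=O(\tau^{-6})$. The two blocks of the first factor have orthogonal ranges, and $W^+$ is bounded by (3). So $Z$ has rank $K$, and
$$\sqrt\ell\,Z^+=\begin{bmatrix}0\\W^+\end{bmatrix}+o(1),\qquad P_Z=I-\widehat\Pi+P_W+o(1).$$
If $\widehat p=0$, the blocks involving $W$ are absent.

By (3), $P_Z\beta=\beta-\widehat e+\widehat v+o(1)$. Since $W^+\beta=W^+\widehat e$, (4) gives
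$$\ell\mathcal L(Z)\le\frac{\widehat\kappa(\widehat v)}{\lambda(1-\epsilon)^2}+o(1).$$
Lemma 7 and (5) complete the proof. □

### B.3 Proofs of Theorem 2(ii), Theorem 1 and Corollary 3: optimality

By the uniformity in Proposition 5, we may let $\epsilon=\epsilon_T$ tend to zero slowly enough that its conclusions persist. The exceptional event contributes $O(\ell^{-2})$ to the expected variance, by (5).

*Proof of Theorem 2(ii).* Choose $\widehat v$ to be a point of $\widehat{\mathbb S}$ nearest to $v$. On the event of Proposition 5, $\widehat p=p$, $\widehat\Pi\to\Pi$ and $\widehat e\to e$. Hence $\widehat v\to v$ and $\widehat\kappa(\widehat v)\to\kappa(v)$, and both conclusions follow. □

*Proof of Theorem 1.* For the upper bound, choose
$$\widehat v=0\ \text{ if }\widehat p^{\,2}\le h,\qquad\widehat v=\widehat e\ \text{ otherwise}.\tag{15}$$
Since $|\widehat e|\le|\beta|$ and $\widehat p\le K-1$, this gives $\widehat\kappa(\widehat v)\le\kappa^\star$. Proposition 5 yields the bound uniformly over $\Theta$.

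For the lower bound, note that $\bar\psi_T$ is bounded. Theorem 2(i) and (2) therefore imply, at every redundant instance,
$$\liminf_T\ell C(\mu_T)\ge c_-\kappa_{\min}\quad\text{almost surely}.\tag{16}$$
Fatou's lemma gives the same bound in expectation for every sequence of policies. Take $p$ attaining the maximum in $\kappa^\star$. Choose $\theta^\star\in\Theta$ of rank $K-p$ with range orthogonal to $\beta$. Then $\kappa_{\min}=\kappa^\star$.

It remains to pass to regular instances. The law of any finite prefix of the streams is continuous in $\theta^\star$ in total variation, and $C$ is bounded. For each policy and round $t$, density of $\Theta_{\rm reg}$ thus gives
$$\sup_{\theta^\star\in\Theta_{\rm reg}}\mathbb E_{\theta^\star}C(\mu_t)=\sup_{\theta^\star\in\Theta}\mathbb E_{\theta^\star}C(\mu_t).\tag{17}$$
This proves the lower bound.

Finally, every posterior has a positive density, and $\psi_\theta$ is continuous and nonconstant on matrices of rank $K$. So $C>0$ for each of the finitely many count vectors available at budget $T$, and $R_T>0$. The smallest budget with $R_T\le\eta$ therefore diverges as $\eta\to0$. Inverting $R_T\sim\kappa^\star/\ell$ gives the last assertion. □

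*Proof of Corollary 3.* The lower bound follows from (16). The choice (15) attains it at every redundant instance, since $\widehat p=p$ and $\widehat e\to e$.

Suppose $\ell\,\mathbb E_{\theta^\star}C(\mu_T)\to\kappa_{\min}$. By (16) and bounded convergence, $\mathbb E_{\theta^\star}(\kappa_{\min}-\ell C(\mu_T))_+\to0$. Hence $\ell C(\mu_T)\to\kappa_{\min}$ in $L^1$. Every subsequence has a further subsequence on which this convergence is almost sure. Along it, Theorem 2(i) shows that every limit point of $\bar\psi_T-\psi^\star$ minimizes $\kappa$ on $\mathbb S$. By (2), the unique minimizer is $0$ when $p^2<h$ and $e$ when $p^2>h$. □

### B.4 Proof of Theorem 4: the limits of lookahead

We show that a small variance requires some source to have both a large fluctuation and an influence on the fit. Lookahead keeps sampling such a source.

**Lemma 9 (Fluctuation and influence).** *At a redundant instance, if all $\Omega_k\succeq\omega I$, then*
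$$\delta+\sum_k|U_k|\,\|H_k\|\ge c',$$
*where $c'>0$ depends only on $d,\omega,|\beta|$ and $|e|$.*

*Proof.* Since $e=\Pi\bar\psi+\Pi\bar w$, either $|\Pi\bar\psi|\ge|e|/2$ or $|\bar w|\ge|e|/2$. In the first case, Lemma 8(a) and $\Pi Z=\Pi U$ give
$$|e|/2\le d\sum_k|U_k|\|H_k\|+c\delta .$$
In the second case, either $\delta$ is bounded below or Lemma 8(b) applies. If it applies, take a nonzero $x\in\ker A$. Then $UZ^+(Zx)=Ux=Zx\ne0$, so
$$1\le\|UZ^+\|\le\sum_k|U_k||\mathbf z_k|\le\frac4{|e|}\sum_k|U_k|\|H_k\|.\qquad\square$$

**Lemma 10 (Bounds on the gain).** *Let $\Delta^k$ be the expected decrease in $C$ from one observation of source $k$ under the posterior predictive law. If $\Omega_k\succeq\omega I$, then*
$$c'\|H_k\|^2\le a_k^2\Delta^k\le c\delta^2,$$
*with constants depending only on the model and $\omega$.*

*Proof.* Given the next covariate $x$, put $\varsigma^2=(\sigma^k)^2+x^\top\widehat V^kx$ and $\zeta=(Y-x^\top\widehat\theta^k)/\varsigma$. The variable $\zeta$ is standard Gaussian. As in Theorem 1 of Anonymous (2027), the law of total covariance gives
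$$\Delta^k=\mathbb E_x\operatorname{tr}\big(\Sigma^{\rm tgt}\operatorname{Cov}(\mathbb E[\psi\mid\zeta])\big).$$
This identity needs no rank condition on $\theta^\star$.

Gebelein's inequality (1941) states that $\operatorname{Var}\mathbb E[f(\zeta')\mid\zeta]\le\varrho^2\operatorname{Var}f(\zeta')$ for jointly Gaussian scalars with correlation $\varrho$. Here $\psi$ and $\zeta$ are independent given $\zeta'=x^\top\theta^k$, and $\varrho^2\le|x|^2/(a_k\sigma^k)^2$. Applying the inequality to each coordinate of $\mathbb E[\psi\mid\zeta']$ proves the upper bound.

For the lower bound, Cauchy–Schwarz and $\mathbb E[\psi G_k^\top]=H_k\Omega_k$ give
$$\operatorname{tr}\operatorname{Cov}(\mathbb E[\psi\mid\zeta])\ge|\mathbb E[\psi\zeta]|^2=\frac{|H_k\Omega_kx|^2}{a_k^2\varsigma^2}.$$
Since $\widehat V^k\preceq V_0^k$, we have $\mathbb E_x[xx^\top/\varsigma^2]\succeq c'I$. Averaging over $x$ completes the proof. □

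*Proof of Theorem 4.* Choose a deterministic $\omega>0$ for which the bounds following (7) hold with probability at least $3/4$.

(i) For counts independent of the streams, $\mathbb E[|S^k(r^k)|^2/(r^k+1)]\le d$. By (6) and Markov's inequality, with probability at least $1/2$ those bounds hold and all $|U_k|\le c$. Lemma 9 and $\|H_k\|\le c\delta$ then give $\delta\ge c'$.

(ii) By (6) and Kolmogorov's maximal inequality, with probability at least $1/2$ those bounds hold and
$$a_k(r)|U_k(r)|\le c\sqrt T\qquad\text{for all }k\text{ and all }r\le T+n_0 .$$
Work on this event, and consider a round in which lookahead selects source $j$. Then $\Delta^k\le\Delta^j$ for every $k$, so Lemma 10 gives $\|H_k\|\le c\,a_k\delta/a_j$. By Lemma 9,
$$c'\le\delta\Big(1+\frac c{a_j}\sum_ka_k|U_k|\Big)\le\delta\Big(1+c\sqrt{\frac T{r^j+1}}\Big).$$
At most $T/2+K$ of the first $T$ rounds select a source whose count is below $T/(2K)$. In every other lookahead round, $\delta$ is at least a fixed positive constant. There are at least $T/2-o(T)$ such rounds, so (5) proves (ii).

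The statements over $\Theta_{\rm reg}$ follow from (17). □
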